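# DETERMINISTIC BARRIER ORACLES FOR MATCHING AND SUBMODULAR POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a self-concordant barrier for the matching polytope of an arbitrary graph. Its parameter is polynomial in the number of vertices, and its value, gradient and Hessian can be computed to any prescribed number of bits in deterministic polynomial time. The construction uses no extended formulation. It applies to strictly feasible systems of linear inequalities whose slack is a submodular set function, imposed on a lattice family or on those of its members that avoid a congruence class. Thus it also covers polymatroids, matroid intersection and $T$-joins. This answers, for these polyhedra, Alizadeh's question about polynomial time computable barriers. Our parameter has a large exponent, and we do not attain the bound $O(m)$ that he proposed for graphs with $m$ edges. We also show that, unless P = NC, no barriers with polynomial parameter for the matching polytopes have Hessians computable in NC. In contrast, the subtour polytope of the complete graph has a barrier with parameter $O(m\log^2 m)$ whose gradient and Hessian are computable in NC.

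**Key words.** interior point methods, self-concordant barriers, matching polytope, submodular functions, parallel computation

**AMS subject classifications.** 90C51, 90C27, 90C25, 05C70, 68Q25

## 1. Introduction.

Many polyhedra of combinatorial optimization have an interior of the form

$$P=\{x\in Q:\ s_S(x)>0\ \text{ for all } S\in\mathcal F\}, \tag{1.1}$$

or an interior that is the intersection of polynomially many such sets. The data are as follows.

- $Q\subseteq\mathbb R^d$ is an open convex set.
- $\mathcal L$ is a *lattice family* on a set $V$ of $n\ge2$ elements, that is, a family of subsets closed under union and intersection.
- For each $S\in\mathcal L$ the *slack* $s_S$ is an affine function. For each $x\in Q$ the function $S\mapsto s_S(x)$ is submodular on $\mathcal L$.
- $\mathcal F=\{S\in\mathcal L:\ |S\cap T|\not\equiv q \pmod p\}$ for some $T\subseteq V$ and integers $p\ge2$ and $q$.

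We call (1.1) a *submodular system*. The family $\mathcal F$ may be all of $\mathcal L$, or it may consist of the odd members of $\mathcal L$. The leading example is Edmonds' system of odd set inequalities for the matching polytope [8].

Grötschel, Lovász and Schrijver [11] showed that the ellipsoid method handles such systems in polynomial time, although they have exponentially many inequalities. Interior point methods were long thought to need an explicit list of constraints. Alizadeh [2], drawing on the theory of Nesterov and Nemirovskii [18], pointed out that a *barrier oracle* is enough. By this he meant a polynomial time computable self-concordant barrier with polynomially bounded parameter. He obtained one for the stable set polytope of a perfect graph by projecting a semidefinite formulation. In [2, §5.1] he asked for barriers, computable in NC or at least in polynomial time, for other problems with exponentially many inequalities. He singled out the matching polytope, for which he hoped for $O(\sqrt m)$ iterations on a graph with $m$ edges.

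The known constructions do not give a deterministic barrier oracle for this polytope. Every convex body in $\mathbb R^d$ has a barrier with parameter $O(d)$, such as the universal barrier [18] or the entropic barrier [4, 6]. These are defined by high dimensional integrals, and their algorithmic use relies on random sampling [1]. The barrier of Lee and Sidford [15] and its matrix version [23] take explicit constraints as input. Vaidya's method [24] works from a separation oracle, but its barrier belongs to a changing outer approximation. Finally, there is no small formulation to project. Rothvoss proved that the matching polytope [21] and some matroid polytopes [20] have only exponential linear formulations. A recent preprint [19] extends the bound for matchings to semidefinite formulations.

In this article we construct the barrier directly, in the original variables.

THEOREM 1.1. *There is an absolute constant $c$ with the following property. Suppose that the set $P$ in (1.1) is nonempty and that $B$ is a $\nu$-self-concordant barrier for $Q$. Then $P$ has a self-concordant barrier $F=\kappa B+\Gamma$ with parameter at most $(\nu+1)n^c$, where $1\le\kappa\le n^c$.*

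*Suppose also that $\mathcal L$ is given by implications, and that an oracle returns the coefficients of $s_S$, which are rationals of size at most $L$. Then the value, gradient and Hessian of $\Gamma$ at a rational point $x\in P$ can be computed within error $\epsilon$ by a deterministic algorithm. Its running time is polynomial in $n$, $d$, $L$, $\log(1/\epsilon)$ and the sizes of $x$, $p$ and $q$.*

In particular, the matching polytope of every graph has a deterministic barrier oracle (Corollary 4.1). To our knowledge this is the first such oracle for a family of polytopes that has no polynomial size semidefinite formulation. The exponent $c$ is large and we have not optimized it. The quantitative part of Alizadeh's problem, with parameter $O(m)$, is not settled here.

The barrier is built in two stages. First we take the minimum slack over each of at most $n^4$ subfamilies of $\mathcal F$. After a suitable reweighting only $n^3$ sets come close to each minimum, so the minima can be smoothed at polynomial cost. The negative logarithms of the smoothed minima add up to a convex function that tends to infinity when any slack vanishes. Its curvature, however, may be too small.

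We then show that these minima determine every slack within a polynomial factor. From them we select polynomially many constraints that control all the others, and we add the sum of their squared, scaled slacks. The selection changes from place to place, which harms convexity. But it depends only on the smoothed minima, so a multiple of the first stage makes up for the loss.

Section 2 contains the combinatorial lemmas, and section 3 proves Theorem 1.1. Section 4 gives applications. Section 5 treats the question of evaluating barriers in NC.

**Notation and terminology.** The incidence vector of $S$ is $\mathbf 1_S$, and $t_+:=\max(t,0)$. In a graph, $\delta(S)$ is the set of edges leaving $S$ and $E[S]$ is the set of edges inside $S$. For a set function $g$ define the *defect*

$$\Delta g(X,Y):=g(X)+g(Y)-g(X\cap Y)-g(X\cup Y).$$

Then $g$ is submodular if $\Delta g\ge0$. A lattice family is *given by implications* if it is described by conditions of the forms "$a\in S$", "$b\notin S$" and "$a\in S\Rightarrow b\in S$". Every lattice family has such a description. For any family $\mathcal L$ we write $\mathcal L_{ab}:=\{S\in\mathcal L: a\in S,\ b\notin S\}$.

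When a point $x$ and a direction $h$ are understood, $F'$, $F''$ and $F'''$ are the derivatives of $t\mapsto F(x+th)$ at $0$. A *$\nu$-self-concordant barrier* for an open convex set is a convex $C^3$ function that tends to $+\infty$ at every boundary point and satisfies

$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\nu F''$$

for all $x$ and $h$. The number $\nu$ is its *parameter*. Singular Hessians are allowed, so $0$ is a barrier for $\mathbb R^d$. A barrier for a polyhedron means one for its relative interior. Put $\|h\|_F:=(F'')^{1/2}$. We use three standard facts; see [18, Ch. 2] and [17, §§4.1–4.2].

- **(B1)** If $\|h\|_F<1$, then $x\pm h$ lie in the domain of $F$.
- **(B2)** If $x\pm h$ lie in the domain, then $\|h\|_F\le\nu+2\sqrt\nu$.
- **(B3)** A sum of barriers is a barrier for the intersection of their domains, if this is nonempty, and the parameters add.

Finally, $A\lesssim A'$ means that $A\le n^{c}A'$ for some absolute constant $c$.

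## 2. Submodular functions and congruence constraints.

In this section and the next we assume that $\mathcal F$ is nonempty. We adjoin to $V$ an element $v_0$ that belongs to every member of $\mathcal L$ and an element $v_1$ that belongs to none, and we count both in $n$. Put $\gamma(v_0):=-q$, put $\gamma(v):=1$ for $v\in T$, and put $\gamma(v):=0$ otherwise. With $\gamma(S):=\sum_{v\in S}\gamma(v)$ taken in $\mathbb Z_p$, we have

$$\mathcal F=\{S\in\mathcal L:\ \gamma(S)\ne0\}.$$

Throughout this section $\mathcal M\subseteq\mathcal L$ is a lattice family. In algorithmic statements it is given by implications, and set functions are given by value oracles with a known bound on the size of their values.

If three of the sets $X$, $Y$, $X\cap Y$ and $X\cup Y$ have $\gamma=0$, then so does the fourth. Hence the following theorem of Grötschel, Lovász and Schrijver applies; see [11, §10.4] and also [9].

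THEOREM 2.1. *Let $g$ be a rational submodular function on $\mathcal M$. In deterministic polynomial time one can find a minimizer of $g$ on $\mathcal F\cap\mathcal M$, or determine that this family is empty.*

### 2.1. Sublattices on which the slack is nonnegative.

A function that is nonnegative on $\mathcal F$ may be negative elsewhere, and this obstructs uncrossing. The next lemma removes the obstruction. It is related to a theorem of Goemans and Ramakrishnan [9] about minimizers over $\mathcal F$, but we need a statement about every member of $\mathcal F$.

LEMMA 2.2. *Let $g$ be submodular on $\mathcal M$ and nonnegative on $\mathcal F\cap\mathcal M$. For every $S\in\mathcal F\cap\mathcal M$ there are $a\in S$ and $b\notin S$ such that $g\ge0$ on all of $\mathcal M_{ab}$.*

*Proof.* Call $N\in\mathcal M$ *negative* if $g(N)<0$. A negative set has $\gamma(N)=0$. If some $a\in S$ lies in no negative set, take $b=v_1$. Otherwise, for each $a\in S$, let $C_a$ be the intersection of all negative sets containing $a$. It suffices to find $a\in S$ and $b\in C_a\setminus S$.

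We first show that $\gamma(C_a)=0$. Let $N_1,\dots,N_k$ be the sets that are minimal among the negative sets containing $a$, so that $C_a=\bigcap_i N_i$. Suppose that $Z$ is negative, $a\in Z$ and $N_i\not\subseteq Z$. By minimality $g(N_i\cap Z)\ge0$, and therefore

$$g(N_i\cup Z)\le g(N_i)+g(Z)<0.$$

By induction, every union of one or more of the $N_i$ is negative. Inclusion and exclusion now gives

$$\gamma(C_a)=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}\,\gamma\Big(\bigcup_{i\in I}N_i\Big)=0.$$

Suppose that $C_a\subseteq S$ for all $a\in S$. Partition $S$ into classes, with $a$ and $b$ in the same class when $C_a=C_b$. Note that $b\in C_a$ implies $C_b\subseteq C_a$. So $C_a$ is the disjoint union of the class of $a$ and of classes of elements $b$ with $C_b\subsetneq C_a$. By induction on $|C_a|$, every class has $\gamma=0$. Hence $\gamma(S)=0$, which contradicts $S\in\mathcal F$. □

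On such a sublattice we can use the estimate that underlies the approximation of submodular functions by directed cut functions in [7].

LEMMA 2.3. *Let $g$ be submodular and nonnegative on $\mathcal M$, and let $X\in\mathcal M$. Choose a set $S_{ab}\in\mathcal M_{ab}$ for each $a\in X$ and $b\notin X$. Then $g(X)\le\sum g(S_{ab})$, and the sum has at most $n^2/4$ terms.*

*Proof.* We have $X=\bigcup_{a\in X}\bigcap_{b\notin X}S_{ab}$. For $Y,Z\in\mathcal M$, both $g(Y\cap Z)$ and $g(Y\cup Z)$ are at most $g(Y)+g(Z)$. □

### 2.2. Few sets are nearly minimal.

A submodular function can have exponentially many minimizers. We separate them with the usual quadratic uncrossing potential. Define

$$w(S):=1+|S|^2/n^2\in[1,2],\qquad \eta:=1/(5n^2).$$

Then $\Delta w(X,Y)=-2|X\setminus Y|\,|Y\setminus X|/n^2$.

LEMMA 2.4. *Let $g$ be submodular on $\mathcal M$ and positive on $\mathcal F\cap\mathcal M\neq\emptyset$. Let $\mu$ be the minimum of $g/w$ on $\mathcal F\cap\mathcal M$. Then at most $n^3$ sets $S\in\mathcal F\cap\mathcal M$ satisfy $g(S)/w(S)\le(1+2\eta)\mu$. For rational $g$, the number $\mu$ and the list of these sets can be computed in polynomial time.*

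*Proof.* The function $f:=g-\mu w$ is submodular, and it is nonnegative on $\mathcal F\cap\mathcal M$. Each set on the list has $f(S)\le4\eta\mu<\mu/n^2$. By Lemma 2.2 it lies in some $\mathcal M_{ab}$ on which $f\ge0$. Two incomparable members of such an $\mathcal M_{ab}$ satisfy

$$f(X)+f(Y)\ge\Delta f(X,Y)\ge2\mu/n^2.$$

So the list is covered by at most $n^2$ chains, each with at most $n$ members.

To compute $\mu$, start from any $S_0\in\mathcal F\cap\mathcal M$. Put $\mu_i:=g(S_i)/w(S_i)$, and let $S_{i+1}$ minimize $g-\mu_iw$ on $\mathcal F\cap\mathcal M$. If the minimum is $0$, then $\mu=\mu_i$. Otherwise $\mu_{i+1}<\mu_i$. In that case, for $i\ge1$, adding the inequalities

$$(g-\mu_{i-1}w)(S_i)\le(g-\mu_{i-1}w)(S_{i+1}),\qquad (g-\mu_iw)(S_{i+1})<(g-\mu_iw)(S_i)$$

gives $w(S_{i+1})<w(S_i)$. Hence there are at most $n+2$ rounds.

To produce the list, branch on the membership of each element in turn. Use Theorem 2.1 to discard every branch that contains no member of $\mathcal F$ with $g-(1+2\eta)\mu w\le0$. At most $n^3$ branches survive at each depth. □

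### 2.3. Nearly modular functions and spanning sets.

LEMMA 2.5. *Let $f$ be a function on $\mathcal M\ne\emptyset$ with $|\Delta f|\le\epsilon$. Then there is a linear function $\ell$ on $\mathbb R^V$ such that $|f(X)-\ell(\mathbf 1_X)|\le n\epsilon$ for all $X\in\mathcal M$.*

*Proof.* Let $C_0\subset\dots\subset C_k$ be a maximal chain in $\mathcal M$, and choose $d_i\in D_i:=C_i\setminus C_{i-1}$. For $X\in\mathcal M$, the set $C_{i-1}\cup(X\cap C_i)$ equals $C_{i-1}$ or $C_i$. So $X$ either contains $D_i$ or is disjoint from it, and

$$f(X)=f(C_0)+\sum_{i:\,D_i\subseteq X}\big(f(X\cap C_i)-f(X\cap C_{i-1})\big).$$

The $i$th term differs from $f(C_i)-f(C_{i-1})$ by $\Delta f(X\cap C_i,C_{i-1})$. We may therefore take $\ell(z):=f(C_0)z_{v_0}+\sum_i(f(C_i)-f(C_{i-1}))z_{d_i}$. □

The last lemma is the barycentric spanner construction of Awerbuch and Kleinberg [3].

LEMMA 2.6. *In polynomial time one can find at most $n$ members $R$ of $\mathcal F\cap\mathcal M$ with the following property. For every $S\in\mathcal F\cap\mathcal M$, the vector $\mathbf 1_S$ is a linear combination of the vectors $\mathbf 1_R$ with coefficients in $[-2,2]$.*

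*Proof.* Maintain a basis of $\mathbb R^V$, initially made of unit vectors that serve as placeholders. Each coordinate of $\mathbf 1_S$ in this basis is a modular function of $S$. By Theorem 2.1 we can maximize and minimize it on $\mathcal F\cap\mathcal M$.

While some $\mathbf 1_S$ has a nonzero coordinate at a placeholder, exchange the two. This happens at most $n$ times, after which the inserted vectors span all the $\mathbf 1_S$. Next, while some $\mathbf 1_S$ has a coordinate of absolute value greater than $2$, exchange it for the corresponding basis vector. Such an exchange preserves the span of the inserted vectors. It also more than doubles the absolute value of the determinant, which is an integer between $1$ and $n!$. □

## 3. The barrier.

For $x\in P$ we measure a direction $h$ by the largest relative change that it causes in a slack:

$$|h|_x:=\max_{S\in\mathcal F}\ |s_S'|/s_S(x).$$

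We shall add to $B$ a convex function whose $i$th derivative is $\lesssim|h|_x^i$ in absolute value for $i=1,2,3$. We shall also arrange that the second derivative of the sum is $\gtrsim|h|_x^2$. Self-concordance will then follow by scaling.

### 3.1. Smoothing the minimum slacks.

For $j=(a,b,a',b')\in V^4$ let $\mathcal F_j:=\mathcal F_{ab}\cap\mathcal F_{a'b'}$. Let $J$ be the set of those $j$ for which $\mathcal F_j$ is nonempty. For $j\in J$ and $x\in P$ put

$$\sigma_j(x):=\min_{S\in\mathcal F_j}s_S(x),\qquad u_S(x):=\frac{s_S(x)}{w(S)},\qquad \mu_j(x):=\min_{S\in\mathcal F_j}u_S(x).$$

Define $r_j(x)$ as the solution $r>0$ of

$$\sum_{S\in\mathcal F_j}\big(1-u_S(x)/r\big)_+^4=\eta^4, \tag{3.1}$$

and let $y_j:=\ln r_j$. The left side is continuous in $r$. It vanishes for $r\le\mu_j$ and then increases strictly to a limit of at least $1$. So the solution exists and is unique. The term of a minimizer shows that $1-\mu_j/r_j\le\eta$. Consequently

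$$\sigma_j/2\le\mu_j<r_j\le(1+2\eta)\mu_j\le1.1\,\sigma_j. \tag{3.2}$$

By Lemma 2.4, at most $n^3$ terms of (3.1) are nonzero at $r=r_j$.

LEMMA 3.1. *The function $r_j$ is concave and $C^3$ on $P$. Moreover,*

$$|y_j'|\le|h|_x,\qquad |y_j''|\lesssim|h|_x^2,\qquad |y_j'''|\lesssim|h|_x^3.$$

*Proof.* For $r>0$, the inequality $r\le r_j(x)$ is equivalent to

$$\Big(\sum_{S\in\mathcal F_j}(r-u_S(x))_+^4\Big)^{1/4}\le\eta r.$$

This is a convex condition on $(x,r)$, so $r_j$ is concave.

Let $\phi(z):=(1-e^{-z})_+^4$. This function is $C^3$. Its derivatives $\phi_1,\phi_2,\phi_3$ are bounded by an absolute constant and vanish for $z\le0$. With $z_S:=y_j-\ln u_S$, equation (3.1) reads $\sum_S\phi(z_S)=\eta^4$. The numbers $\tau_S:=(1-u_S/r_j)_+$ satisfy $\tau_S\le\eta$ and $\sum\tau_S^4=\eta^4$. Hence

$$\sum_S\phi_1(z_S)=\sum_S4\tau_S^3(1-\tau_S)\ge2\eta^3. \tag{3.3}$$

By the implicit function theorem $y_j$ is $C^3$. Differentiating three times gives

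$$\begin{aligned}
\sum\phi_1(z_S)z_S'&=0,\\
\sum\phi_1(z_S)z_S''&=-\sum\phi_2(z_S)(z_S')^2,\\
\sum\phi_1(z_S)z_S'''&=-\sum\big(3\phi_2(z_S)z_S'z_S''+\phi_3(z_S)(z_S')^3\big).
\end{aligned} \tag{3.4}$$

The $i$th derivative of $\ln u_S$ is at most $(i-1)!\,|h|_x^i$ in absolute value. The first equation says that $y_j'$ is a weighted mean of the $(\ln u_S)'$, which proves the first bound. The other two bounds follow in turn from the other two equations, because each sum has at most $n^3$ nonzero terms and (3.3) holds. □

The first stage of the barrier is

$$U:=-\sum_{j\in J}y_j.$$

Concavity gives $-y_j''=(y_j')^2-r_j''/r_j\ge(y_j')^2$. Therefore

$$U''=\sum_j|y_j''|\ \ge\ \sum_j(y_j')^2. \tag{3.5}$$

### 3.2. Test sets.

Write $y(x):=(y_j(x))_{j\in J}$. We say that a vector $\alpha\in\mathbb Q^J$ *fits* $x$ if $\|y(x)-\alpha\|_\infty<1/2$. In that case (3.2) gives

$$\sigma_j(x)/4\le e^{\alpha_j}\le2\sigma_j(x)\quad\text{for all } j\in J. \tag{3.6}$$

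We attach to $\alpha$ three objects, none of which depends on $x$.

1. The *estimated slack* of $S\in\mathcal F$ is $\hat s_\alpha(S):=\max\{e^{\alpha_j}: S\in\mathcal F_j\}$.

2. For $a,b\in V$ and $\rho\in\{e^{\alpha_j}:j\in J\}$, the lattice family $\mathcal M(a,b,\rho)$ is obtained from $\mathcal L_{ab}$ by adding implications. We add "$a'\in X\Rightarrow b'\in X$" whenever $j=(a,b,a',b')$ is not in $J$ or has $e^{\alpha_j}>\rho$.

3. The family $\mathcal T_\alpha\subseteq\mathcal F$ of *test sets* consists of the outputs of one fixed deterministic implementation of Lemma 2.6 on all the families $\mathcal M(a,b,\rho)$.

There are at most $n^7$ test sets, and they can be computed from $\alpha$ in polynomial time.

LEMMA 3.2. *If $\alpha$ fits $x$, then $\hat s_\alpha(S)/2\le s_S(x)\le n^2\hat s_\alpha(S)$ for all $S\in\mathcal F$. Furthermore, for every direction $h$,*

$$|h|_x\le12n^4\big(\|h\|_B+\xi\big),\qquad\text{where }\ \xi:=\max_{R\in\mathcal T_\alpha}\frac{|s_R'|}{\hat s_\alpha(R)}.$$

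*Proof.* Fix $S\in\mathcal F$ and put $\rho:=\hat s_\alpha(S)$. If $S\in\mathcal F_j$ then $\sigma_j(x)\le s_S(x)$. So (3.6) gives $\rho\le2s_S(x)$.

By Lemma 2.2 there are $a\in S$ and $b\notin S$ such that $s_X(x)\ge0$ for all $X\in\mathcal L_{ab}$. Let $\mathcal M:=\mathcal M(a,b,\rho)$. By the definition of $\rho$ we have $S\in\mathcal M$.

Let $X\in\mathcal M$, $a'\in X$ and $b'\notin X$. Then $j=(a,b,a',b')$ belongs to $J$ and $e^{\alpha_j}\le\rho$. By (3.6), some member of $\mathcal L_{ab}$ contains $a'$, avoids $b'$ and has slack at most $4\rho$. Lemma 2.3, applied to $\mathcal L_{ab}$, yields

$$0\le s_X(x)\le n^2\rho\quad\text{for all }X\in\mathcal M. \tag{3.7}$$

Taking $X=S$ completes the proof of the first assertion.

Now let $\beta>\|h\|_B$. By (B1) we have $x\pm h/\beta\in Q$, so both functions $X\mapsto\beta s_X(x)\pm s_X'$ are submodular. On $\mathcal M$, by (3.7), this implies

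$$|\Delta s'|\le\beta\,\Delta s(x)\le2\beta n^2\rho.$$

Lemma 2.5 provides a linear function $\ell$ with $|s_X'-\ell(\mathbf 1_X)|\le2\beta n^3\rho$ on $\mathcal M$.

Write $\mathbf 1_S$ as a combination of the incidence vectors of at most $n$ test sets $R\in\mathcal F\cap\mathcal M$, with coefficients in $[-2,2]$. Each of these sets satisfies

$$|s_R'|\le\xi\,\hat s_\alpha(R)\le2\xi\,s_R(x)\le2\xi n^2\rho.$$

It follows that

$$|s_S'|\le2n\big(2\xi n^2\rho+2\beta n^3\rho\big)+2\beta n^3\rho\le6n^4(\xi+\beta)\rho.$$

Use $\rho\le2s_S(x)$ and let $\beta$ decrease to $\|h\|_B$. □

Define the convex quadratic function

$$\psi_\alpha(x):=\sum_{R\in\mathcal T_\alpha}\big(s_R(x)/\hat s_\alpha(R)\big)^2.$$

If $\alpha$ fits $x$, then Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\psi_\alpha\le n^{11},\qquad(\psi_\alpha')^2\le2\psi_\alpha\psi_\alpha'',\qquad2\xi^2\le\psi_\alpha''\le2n^{11}|h|_x^2. \tag{3.8}$$

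### 3.3. Assembling the barrier.

A single grid in $\mathbb R^J$ would make exponentially many of the $\psi_\alpha$ meet near a grid corner. We avoid this by the familiar device of diagonally shifted grids; see, for example, [5]. Let $M:=|J|+1$, and let the set of *labels* be

$$\Lambda:=\{z+(k/M)\mathbf 1:\ z\in\mathbb Z^J,\ k=0,\dots,M-1\}.$$

For each $k$ at most one label fits a given $x$. So at most $M$ labels fit $x$.

Fix an even, piecewise polynomial $C^3$ function $\theta:\mathbb R\to[0,1]$ such that

$$\theta(t)=1\ \text{ for } |t|\le\tfrac12-\tfrac1{2M},\qquad\theta(t)=0\ \text{ for } |t|\ge\tfrac12-\tfrac1{4M}.$$

We take the transition to be a rescaled copy of $140\int_0^tv^3(1-v)^3\,dv$, so that the first three derivatives of $\theta$ are $O(M^3)$. The second stage of the barrier is

$$W:=\sum_{\alpha\in\Lambda}\chi_\alpha^2\,\psi_\alpha,\qquad\text{where }\ \chi_\alpha(x):=\prod_{j\in J}\theta\big(y_j(x)-\alpha_j\big).$$

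All terms whose labels do not fit $x$ vanish on a common neighborhood of $x$. So $W$ is $C^3$ and nonnegative.

At every $x\in P$ some label has $\chi_\alpha(x)=1$. Indeed, each coordinate $y_j(x)$ is at distance less than $1/(2M)$ from $\frac12+\frac kM+\mathbb Z$ for at most one $k$. There are only $M-1$ coordinates, so for some $k$ none of them is that close. The nearest label with this $k$ has $\chi_\alpha(x)=1$.

LEMMA 3.3. *We have $|W'|\lesssim|h|_x$ and $|W'''|\lesssim|h|_x^3$. Moreover, there is an absolute integer $c_1$ such that, with $K:=n^{c_1}$,*

$$KU''+W''\ \ge\ \tfrac12\sum_\alpha\chi_\alpha^2\,\psi_\alpha''.$$

*Proof.* Consider a label that fits $x$, and drop the subscript. As a function of $y$, the product $\chi$ has partial derivatives up to order three that are $\lesssim1$ in absolute value. By the chain rule and Lemma 3.1, the $i$th derivative of $\chi$ along $h$ is $\lesssim|h|_x^i$ in absolute value for $i\le3$. By (3.8) the same holds for $\psi$, whose third derivative is zero. The first two assertions follow from the product rule and $M\lesssim1$.

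For the last assertion we use the chain rule together with (3.5):

$$(\chi')^2+|\chi''|\ \lesssim\ \Big(\sum_j|y_j'|\Big)^2+\sum_j|y_j''|\ \lesssim\ U''. \tag{3.9}$$

We have

$$(\chi^2\psi)''=\chi^2\psi''+4\chi\chi'\psi'+2\big((\chi')^2+\chi\chi''\big)\psi.$$

By (3.8), $|4\chi\chi'\psi'|\le\frac12\chi^2\psi''+16(\chi')^2\psi$. Therefore

$$(\chi^2\psi)''\ge\tfrac12\chi^2\psi''-n^{11}\big(14(\chi')^2+2|\chi''|\big).$$

Sum over the at most $M$ labels that fit $x$, and apply (3.9). □

*Proof of the first part of Theorem 1.1.* Let

$$\Phi:=B+KU+W.$$

Given $x\in P$, choose a label with $\chi_\alpha(x)=1$. Lemma 3.3 and (3.8) give

$$\Phi''\ge B''+\tfrac12\psi_\alpha''\ge\|h\|_B^2+\xi^2.$$

Thus $\Phi$ is convex, and by Lemma 3.2

$$\|h\|_B\le(\Phi'')^{1/2},\qquad|h|_x\le24n^4(\Phi'')^{1/2}.$$

Combine these inequalities with Lemmas 3.1 and 3.3 and with the self-concordance of $B$. We obtain $N=n^{c_2}$, with $c_2$ an absolute positive integer, such that

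$$|\Phi'''|\le2N(\Phi'')^{3/2},\qquad|\Phi'|\le(\sqrt\nu+N)(\Phi'')^{1/2}.$$

Hence $F:=N^2\Phi$ satisfies both defining inequalities, with parameter $N^2(\sqrt\nu+N)^2$.

It remains to check the behavior at the boundary. On bounded subsets of $P$ the functions $B$, $-y_j$ and $W$ are bounded below. Let $x$ tend to a point $\bar x\in\partial P$. If $\bar x\in\partial Q$, then $B\to\infty$. Otherwise $s_S(\bar x)=0$ for some $S\in\mathcal F$. Then (3.2) gives $-y_j\to\infty$ for any $j$ with $S\in\mathcal F_j$. In both cases $F\to\infty$. □

### 3.4. Polynomial time computability.

*Proof of the second part of Theorem 1.1.* Here $\kappa=N^2$ and $\Gamma=N^2(KU+W)$. Given a rational point $x\in P$, proceed as follows.

1. Compute $J$ by Theorem 2.1.
2. For each $j\in J$, use Lemma 2.4 to compute $\mu_j$ and the list of all $S\in\mathcal F_j$ with $u_S(x)\le(1+2\eta)\mu_j$. By (3.2), no other set contributes to (3.1) or (3.4).
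3. Find each $r_j$ by bisection in $[\mu_j,(1+2\eta)\mu_j]$. Obtain the gradient and Hessian of $y_j$ from the first two equations of (3.4).
4. Take an approximation to $y(x)$ with error less than $1/(4M)$, and round it to a nearest point in each of the $M$ grids. For every label not obtained in this way, $\chi_\alpha$ and its first two derivatives vanish at $x$.
5. For these $M$ labels compute $\mathcal T_\alpha$ and the estimated slacks of its members. Then evaluate $U$, $W$ and their first two derivatives.

All decisions in steps 1 and 2, and in the construction of $\mathcal T_\alpha$, are exact comparisons of rationals. Once the $r_j$ are known, the output is a formula with a bounded number of layers. Each layer forms sums or products of polynomially many terms, divides, or applies $\exp$, $\ln$, $\phi$, $\theta$ or one of their first two derivatives. All quantities are at most $2^{\mathrm{poly}}$ in absolute value. All divisors and all arguments of $\ln$ are at least $2^{-\mathrm{poly}}$, by (3.2), (3.3) and the rationality of the slacks. So errors grow by a factor of at most $2^{\mathrm{poly}}$, and polynomially many bits suffice. □

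## 4. Applications in combinatorial optimization.

### 4.1. Matchings.

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. By Edmonds' theorem [8], its matching polytope is described by

$$x\ge0,\qquad x(\delta(v))\le1\ \ (v\in V),\qquad x(E[S])\le\frac{|S|-1}2\ \ (|S|\ge3\text{ odd}). \tag{4.1}$$

COROLLARY 4.1. *The matching polytope of $G$ has a self-concordant barrier with parameter $n^{O(1)}$. At a rational interior point $x$, its value, gradient and Hessian can be computed within error $\epsilon$ in deterministic time polynomial in $n$, $\log(1/\epsilon)$ and the size of $x$.*

*Proof.* Let $Q$ be defined by the first two groups of inequalities in (4.1), taken strictly, and let $B$ be their logarithmic barrier. The function $s_S(x):=(|S|-1)/2-x(E[S])$ is submodular in $S$ when $x\ge0$.

For each edge $uv$, apply Theorem 1.1 to the odd members of the lattice family $\{S:u,v\in S\}$. The inequalities of odd sets that contain no edge hold trivially. So the $m$ resulting open sets intersect in the interior of (4.1), and (B3) completes the proof. □

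The polytope contains the cube of radius $1/(2m)$ centered at $\mathbf 1/(2m)$, and it lies in the unit cube. Start the path following method of [18, Ch. 3] from this center. For integer weights of absolute value at most $C$, it reaches additive error $\epsilon\le1/2$ in $n^{O(1)}\log(C/\epsilon)$ Newton steps. The barrier depends only on the graph.

### 4.2. Other submodular systems.

In each of the following cases, Theorem 1.1 and (B3) give a deterministic barrier oracle in the same way. Background on these polyhedra can be found in [22].

1. **Polymatroids.** Let $f$ be a rational submodular function, given by a value oracle, with $f(S)>0$ for $S\ne\emptyset$. Take $Q=\mathbb R^V_{>0}$ and $s_S(x)=f(S)-x(S)$, and use the $n$ lattice families $\{S:v\in S\}$. This includes the independent set polytope of every loopless matroid. Adding two such barriers gives one for matroid intersection.

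2. **$T$-joins.** The dominant of the $T$-join polytope is described by $x\ge0$ and by $x(\delta(S))\ge1$ for all $S$ with $|S\cap T|$ odd. When a $T$-join exists, take $Q=\mathbb R^E_{>0}$ and $s_S(x)=x(\delta(S))-1$.

3. **Crossing families.** If $\mathcal C$ is a crossing family, then each $\mathcal C_{ab}$ is a lattice family, and a crossing submodular function is submodular on it. So strictly feasible systems of submodular flow inequalities are covered, provided that the families $\mathcal C_{ab}$ are given by implications.

**Remark.** If a feasible system has slacks that vanish identically on its solution set, one can replace every $s_S$ by $s_S+\epsilon$. The bound on the parameter does not depend on $\epsilon$. Also, $Q$ need not be a polyhedron. It may, for instance, be the strictly feasible region of a semidefinite program.

## 5. Parallel evaluation of barriers.

### 5.1. An obstruction for matchings.

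We now show that polynomial time in Corollary 4.1 cannot be improved to NC unless P = NC. As usual, the query point is written in binary. The proof uses points exponentially close to the boundary, so it says nothing about whether unweighted matching is in NC. Its first step is a version of the P-completeness of maximum flow [10, 16].

THEOREM 5.1. *Suppose that for some constant $c$ the matching polytope of every graph with $n$ vertices is assigned a self-concordant barrier with parameter at most $n^c$. Suppose also that an NC algorithm, given the graph and a rational interior point, computes each entry of the Hessian within error $1$. Then* P = NC.

*Proof.* We reduce from the value problem for circuits of NAND gates, which is P-complete [14]. Number the gates $1,\dots,k$ in topological order.

We first build an undirected network $H$ with terminals $\mathsf t$ and $\mathsf f$. A cut separating them is an assignment of bits to the nodes with $\mathsf t=1$ and $\mathsf f=0$. Each wire is represented by two nodes, intended to carry its value and the complement. Input wires are represented by the terminals.

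Suppose that gate $i$ has input pairs $(a,\bar a)$ and $(b,\bar b)$. Create one node for each of the eight triples in $\{a,\bar a\}\times\{b,\bar b\}\times\{\mathsf t,\mathsf f\}$. Join it to the three entries of its triple by edges of weight $32^{k+1-i}$. The nodes of $(\bar a,\bar b,\mathsf t)$ and $(a,b,\mathsf f)$ represent the output of the gate and its complement. Finally, join the output node of the circuit to $\mathsf f$ by an edge of weight $1$. Merge parallel edges by adding their weights.

The edges added after gate $i$ have total weight less than $32^{k+1-i}$. So in a minimum cut every node takes the majority value of its triple, since otherwise flipping it would improve the cut. By induction all wires carry their intended values. The eight triples of each gate then show every pattern of three bits once, and six of these patterns are not constant. Hence the minimum cut has weight

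$$\lambda^*=\lambda+(\text{output of the circuit}),\qquad\text{where }\ \lambda:=6\sum_{i=1}^k32^{k+1-i}.$$

Let $\omega$ be the edge weights of $H$, let $D$ be their sum, and put $\zeta:=1/(10D)$. The graph $G$ has two vertices $v^1,v^2$ for each node $v$ of $H$, and two more vertices $o_1,o_0$. For $0\le\tau\le D$ we specify its edges together with a vector $x(\tau)$.

- For each edge $uv$ of $H$, the edges $u^1v^1$ and $u^2v^2$ have value $\zeta\omega_{uv}$.
- The edges $o_1\mathsf t^1$, $o_1\mathsf t^2$, $o_0\mathsf f^1$ and $o_0\mathsf f^2$ have value $\zeta\tau$.
- The *rungs* $v^1v^2$ and $o_1o_0$ have the values that make every vertex degree equal to $1$.

Since all degrees are $1$, the odd set inequality for $S$ says that $\delta(S)$ has value at least $1$. The rungs form a perfect matching, so an odd set cuts an odd number of them. Each rung has value at least $0.8$. We therefore need to examine only the sets that cut exactly one rung.

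If that rung is $v^1v^2$, then $S$ also cuts exactly one of each pair of corresponding edges at $v^1$ and $v^2$. These edges and the rung have total value $1$. If the rung is $o_1o_0$, we may assume by complementation that $o_1\in S$. With $Z:=\{v:v^1\in S\}$, the value of $\delta(S)$ is

$$1+2\zeta\big(\omega(\delta(Z))-\tau+\tau[\mathsf t\notin Z]+\tau[\mathsf f\in Z]\big), \tag{5.1}$$

where a bracket is $1$ if its condition holds and $0$ otherwise. Thus $x(\tau)$ lies in the matching polytope exactly when $\tau\le\lambda^*$.

Let $n$ be the number of vertices of $G$, and let $F$ be its barrier. Put $\nu:=n^{\lceil c\rceil}$ and $\epsilon:=\zeta/(6\nu n)$, and define

$$x:=(1-\epsilon)x(\lambda),\qquad h:=(1-\epsilon)\big(x(\lambda+1)-x(\lambda)\big).$$

The point $x$ is interior whatever the output is.

If the output is $1$, then $x\pm h$ are interior, and (B2) gives $\|h\|_F\le3\nu$. If the output is $0$, a minimum cut $Z$ in (5.1) yields an odd set that is tight at $x(\lambda)$. Its slack in (4.1) at $x$ is at most $\epsilon n/2$, and it decreases along $h$ at rate $(1-\epsilon)\zeta\ge\zeta/2$. So (B1) gives $\|h\|_F\ge\zeta/(\epsilon n)=6\nu$.

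Since $\|h\|_1\le8\zeta<1$, the approximate Hessian determines $\|h\|_F^2$ within error $1$ and distinguishes the two cases. The graph $G$ and the vectors $x$ and $h$ are computable in NC. □

### 5.2. The subtour polytope.

The situation is better when the constraints keep every cut large, because then only polynomially many of them are nearly tight. The *subtour polytope* of $K_n$, $n\ge4$, is given by $x\ge0$, by $x(\delta(v))=2$ for all vertices $v$, and by $x(\delta(S))\ge2$ for $2\le|S|\le n-2$. The constant vector with entries $2/(n-1)$ satisfies all of its inequalities strictly.

THEOREM 5.2. *Let $n\ge4$ and $m=\binom n2$. The subtour polytope of $K_n$ has a self-concordant barrier with parameter $O(m\log^2m)$ whose gradient and Hessian at rational points of the relative interior can be computed exactly in NC.*

*Proof.* Let $k:=\lceil2\log_2n\rceil$, $B:=-\sum_e\ln x_e$ and $t_S:=2(x(\delta(S))-2)$. Put $\varphi(t):=\int_t^1(1-v)^k\,dv/v$ for $0<t\le1$, and $\varphi(t):=0$ for $t\ge1$. Define

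$$\Psi:=k^2B+\sum_{2\le|S|\le n-2}\varphi(t_S).$$

This function is convex and $C^3$, and it tends to infinity at the relative boundary. Only cuts of value less than $5/2$ contribute to the sum, and the minimum cut has value $2$. There are $O(n^2)$ cuts of value less than $3/2$ times the minimum [12]. The cuts within any constant factor of the minimum can be listed in NC [13]. The derivatives $\varphi_1,\varphi_2,\varphi_3$ of $\varphi$ are rational functions on $(0,1)$, so the assertion about computation follows.

On $(0,1)$ we have

$$\varphi_2=\frac{(1-t)^k}{t^2}+\frac{k(1-t)^{k-1}}t,\qquad\varphi_1^2\le\varphi_2,\qquad|\varphi_3|\le\Big(\frac2t+\frac k{1-t}\Big)\varphi_2.$$

For $t\le1/k$ we have $\varphi_2\ge1/(4t^2)$, and so $|\varphi_3|\le8\varphi_2^{3/2}$. For $1/k\le t\le1/2$ we have $|\varphi_3|\le4k\varphi_2$. For $t\ge1/2$ we have $|\varphi_3|=O(k^22^{-k})=O(k^2/n^2)$.

Put $\beta:=\|h\|_B$ and $A:=\sum\varphi_2(t_S)(t_S')^2$, so that $\Psi''=k^2\beta^2+A$. Every contributing cut has $|t_S'|\le2x(\delta(S))\beta\le5\beta$. Therefore

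$$|\Psi'''|\le8A^{3/2}+20k\beta A+O(k^2\beta^3)=O\big((\Psi'')^{3/2}\big).$$

By the Cauchy–Schwarz inequality, $(\Psi')^2\le(k^2m+O(n^2))\Psi''$. So a constant multiple of $\Psi$ is the required barrier. □

This short argument does not extend to matchings. Even cuts may be arbitrarily small there, and exponentially many odd sets can be tight at a single point. Whether the parameter in Corollary 4.1 can be reduced to $O(m)$ with deterministic polynomial time evaluation remains open.
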